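# Inference for inhomogeneous spatial point processes when the covariates are observed only at the events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a covariate-driven intensity normally requires the covariates on the whole window or at dummy points. We show that, for second-order reweighted stationary processes, their values at the events can suffice, with no model for the covariates or the interaction. For stationary covariate fields, the link function, the covariate distribution and the pair correlation function are identifiable whenever the process has no hard core. Under a cumulant mixing condition we obtain three further results on windows of volume $n$ in $\mathbb R^d$. First, for a log-linear intensity, bounded nondegenerate ergodic covariates and no hard core, we construct a $\sqrt n$-consistent estimator and a consistent kernel estimator of its asymptotic covariance. Second, when bounded nondegenerate covariates vary slowly relative to the spacing of the events, the estimator is asymptotically equivalent to the Poisson likelihood estimator based on the complete map. Third, for an unknown link of smoothness $\beta>p/2$, $p$ well-spread covariates of spatial regularity $H$, and a pair correlation bounded below near the origin, the minimax rate on cubic windows is $n^{-\beta/(2\beta+p+d/H)}$.

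*Keywords:* Spatial point processes; Covariance estimation; Presence-only data; Preferential sampling; Minimax rates

## 1. Introduction

Inference on the intensity of a spatial point process compares the covariates at the events with the covariates elsewhere. The second half of this comparison is often unavailable. In a forest survey, for instance, soil may be analysed under each tree of a species and nowhere else. If most trees stand on acid soil, the species may prefer acid soil, or the plot may simply be acid. The distribution of the recorded values cannot separate these explanations. Interpolation does not remove the difficulty, because the sampling sites are biased and do not become denser as the plot grows.

Existing methods therefore use additional information. Likelihood and quasi-likelihood estimators (Schoenberg, 2005; Waagepetersen, 2007; Guan et al., 2015) and nonparametric estimators of the link (Guan, 2008; Baddeley et al., 2012) use a complete map. Rathbun et al. (2007) and Waagepetersen (2008) use covariates sampled at additional locations, as do presence-only methods with background points (Warton and Shepherd, 2010). The variational estimator of Coeurjolly and Møller (2014) avoids integration, but needs spatial derivatives of the covariates at the events. Models for preferential sampling need only the values at the events, but assume a Gaussian field and conditionally Poisson locations (Ho and Stoyan, 2008; Diggle et al., 2010).

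Coeurjolly and Guan (2014), extending Heinrich and Prokešová (2010), estimated covariances by kernel methods without modelling the interaction. They replaced integrals by sums over a simulated homogeneous Poisson process, at whose points the covariates must be known. Our starting point is that the events, weighted by their inverse intensity, can serve as their own dummy process. This dummy process depends on the data. Under second-order reweighted stationarity, however, the dependence enters the relevant expectations through one constant, which centring removes.

We use this observation to determine what can be learned without a map.

- For stationary covariates and a process with no hard core, the link, the covariate distribution and the pair correlation are nonparametrically identifiable (Theorem 1).
- Under mixing and nondegeneracy conditions, log-linear effects of bounded ergodic covariates admit $\sqrt n$-consistent estimates and asymptotically valid confidence regions. The covariates need not be continuous (Theorem 2 and Corollary 1).
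- For slowly varying covariates, nothing is lost asymptotically relative to the Poisson likelihood estimator with a map (Theorem 3).
- For an unknown link, over the regularity class of Section 3.4, the absence of a map costs exactly $d/H$ extra dimensions in the minimax rate (Theorem 4).

To our knowledge, no such results were available without derivatives of the covariates or a model for them.

Several ingredients have precedents. Inverse-intensity weighting of pairs comes from Baddeley et al. (2000). Schlather et al. (2004) used the mean mark of points having a neighbour at a given distance to detect dependence between marks and locations. We reweight the neighbours until this signal vanishes. Close pairs play a role similar to that of recaptures in Huggins (1989). Our equations are also analogous to instrumental equations for nonignorable selection (D'Haultfœuille, 2010), and their spline version to series instrumental variable estimation (Newey and Powell, 2003).

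Section 2 gives the notation and the basic identity. Section 3 presents the estimators and their properties. Section 4 contains an explicit example and a discussion. The proofs are in the Appendix.

## 2. Background and notation

Let $\mathbf X$ be a simple point process on $\mathbb R^d$, let $W$ be a compact window of volume $n=|W|\ge1$, and write $\mathbf X_A=\mathbf X\cap A$. The covariate is an unknown Borel function $z$ with values in $\mathbb R^p$. The data are $W$ and the marked pattern
$$\{(x,z(x)):x\in\mathbf X_W\}.$$

The product densities $\rho_l$ are defined by the Campbell formula
$$\mathrm E\sum_{x_1,\dots,x_l\in\mathbf X}^{\neq}f(x_1,\dots,x_l)=\int f\rho_l .$$
We assume that the intensity $\rho=\rho_1$ is a positive function of the covariate and that $\mathbf X$ is second-order intensity reweighted stationary:
$$\rho(u)=\varphi(z(u)),\qquad \rho_2(u,v)=\rho(u)\rho(v)g(v-u). \tag{1}$$
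Both the link $\varphi$ and the pair correlation function $g$ are unknown. We say that there is *no hard core* if $\int_{\|t\|\le r}g(t)\,\mathrm dt>0$ for every $r>0$. This allows $g(o)=0$.

Let $\mathcal B(u,r)$ be the closed ball with centre $u$ and radius $r$. For $r>0$, put
$$D=\{u:\mathcal B(u,r)\subset W\},\qquad k(t)=\frac{\mathbf 1(\|t\|\le r)}{|\mathcal B(o,r)|},\qquad \gamma=\int k(t)g(t)\,\mathrm dt .$$
By (1) and the Campbell formula, every bounded $f$ satisfies
$$\mathrm E\sum_{x\in\mathbf X_D}f(x)\Bigg\{\sum_{y\in\mathbf X\setminus x}\frac{k(y-x)}{\rho(y)}-\gamma\Bigg\}=0. \tag{2}$$
The expression in braces involves $z$ only at the events, and $g$ only through $\gamma$.

The factorial cumulant densities $c_l$ are defined by $\rho_l(u_1,\dots,u_l)=\sum_\pi\prod_{S\in\pi}c_{|S|}(u_S)$, where $\pi$ runs over the partitions of $\{1,\dots,l\}$. The *cells* are the cubes $\Delta_i=i+[0,1)^d$, $i\in\mathbb Z^d$. For estimation we use two conditions.

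**(C1)** On $W$, (1) holds, $\|z\|\le K$ and $K^{-1}\le\rho\le K$. Moreover $|D|\ge n/K$.

**(C2)** For each $l\ge2$ there is a summable function $\tau_l\ge0$ on $(\mathbb Z^d)^{l-1}$ such that
$$|c_l(u_1,\dots,u_l)|\le\tau_l(i_2-i_1,\dots,i_l-i_1)\quad\text{whenever }u_j\in W\cap\Delta_{i_j}.$$

Condition (C2) is a form of Brillinger mixing. For bounded $\rho$ it holds for Poisson processes and for inhomogeneous Thomas and Matérn cluster processes. It also holds for log-Gaussian Cox and determinantal processes whose covariance or kernel is dominated by a bounded, integrable, radially nonincreasing function. This follows from the explicit forms of $c_l$ in these models.

Limits are taken along a sequence of windows with $n\to\infty$. Unless stated otherwise, $z$, $\mathbf X$ and $r$ may vary along the sequence, while $K$ and the $\tau_l$ are fixed. The letters $c$ and $C$ denote positive constants depending only on fixed quantities.

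## 3. Estimators and their asymptotic properties

### 3.1. Identifiability

A *stationary model* consists of:

- a jointly measurable stationary random field $Z$ with values in $\mathbb R^p$ and marginal law $P$;
- a Borel link $\varphi>0$ with $\int\varphi^2\,\mathrm dP<\infty$;
- a nonrandom, locally integrable function $g$;
- a process $\mathbf X$ that satisfies (1) on $\mathbb R^d$ conditionally on $Z=z$.

**Theorem 1.**

*(i) Suppose that two stationary models give the same law to $\{(x,Z(x)):x\in\mathbf X\}$ and that one of them has no hard core. Then they have the same $P$, the same $\varphi$ $P$-almost everywhere, and the same $g$ almost everywhere.*

*(ii) Let $\mathbf Y$ be a stationary process with intensity $\lambda$ whose pair correlation vanishes near the origin. Let $P$ be any law and $\varphi$ any link with values in $(0,\lambda]$. There is a stationary model with these $P$ and $\varphi$, obtained by thinning $\mathbf Y$, whose marked pattern has the same law as that of a model with a constant link.*

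### 3.2. Log-linear intensity and covariance estimation

Suppose that
$$\rho(u)=\lambda\exp\{\theta^{\star\top}z(u)\}, \tag{3}$$
where $\lambda>0$ and $\theta^\star$ are fixed and unknown, and $\theta^\star$ is interior to a closed ball $\Theta$. For $x\in\mathbf X_D$ define the weighted neighbour count
$$R_x(\theta)=\sum_{y\in\mathbf X\setminus x}k(y-x)\,e^{-\theta^\top z(y)}.$$
By (2), the mean of $R_x(\theta^\star)$ given an event at $x$ is $\lambda\gamma$, whatever the mark of $x$. We therefore choose $\theta$ to make these counts uncorrelated with the marks:
$$U(\theta)=\frac1n\sum_{x\in\mathbf X_D}\{z(x)-\bar z\}R_x(\theta),\qquad \hat\theta\in\operatorname*{argmin}_{\theta\in\Theta}\|U(\theta)\|. \tag{4}$$
Here $\bar z$ is the average mark over $\mathbf X_D$. Empty averages are zero, and minimizers are chosen measurably.

Let $\bar R$ be the average of the $R_x(\hat\theta)$. For a bandwidth $b$, set
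$$\hat e_x=\{z(x)-\bar z\}\{R_x(\hat\theta)-\bar R\},\qquad \hat J=-\partial_\theta U(\hat\theta),$$
$$\hat\Sigma=\frac1n\sum_{x,x'\in\mathbf X_D}\mathbf 1(\|x-x'\|\le b)\,\hat e_x\hat e_{x'}^\top , \tag{5}$$
where the terms $x=x'$ are included. This is a kernel covariance estimator in the spirit of Coeurjolly and Guan (2014), but it involves neither integrals nor dummy points.

The population counterparts are
$$m=\frac{\int_Dz\rho}{\int_D\rho},\qquad e_x=\{z(x)-m\}\{R_x(\theta^\star)-\lambda\gamma\},\qquad \Sigma=\frac1n\operatorname{Var}\sum_{x\in\mathbf X_D}e_x,$$
$$\bar U(\theta)=\frac\lambda n\int_D\int\{z(u)-m\}\rho(u)\,k(t)g(t)\,e^{(\theta^\star-\theta)^\top z(u+t)}\,\mathrm dt\,\mathrm du .$$
Note that $\bar U(\theta^\star)=0$. We need this zero to be well separated.

**(C3)** There is a fixed $\kappa>0$ such that $\|\bar U(\theta)\|\ge\kappa\|\theta-\theta^\star\|$ for all $\theta\in\Theta$.

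**Theorem 2.** *Assume (3) and (C1)–(C3).*

*(i) We have $\mathrm E\|\hat\theta-\theta^\star\|\le C\kappa^{-1}\{(1+r^{-d})/n\}^{1/2}$.*

*(ii) Let $r$ be fixed, $b\to\infty$ and $b^d/\sqrt n\to0$. Then $\hat\Sigma-\Sigma\to0$ in probability. If the smallest eigenvalue of $\Sigma$ is bounded away from zero, then*
$$\sqrt n\,\hat\Sigma^{-1/2}\hat J(\hat\theta-\theta^\star)\xrightarrow{d}\mathcal N(0,\mathrm{Id}_p).$$

For ergodic covariates, (C3) holds automatically at small radii.

**Corollary 1.** *Let $W=[0,n^{1/d}]^d$. Let $Z$ be a bounded, jointly measurable, stationary ergodic field with $\operatorname{Var}Z(o)$ nonsingular. Suppose that, given $Z=z$, (1), (3) and (C2) hold with a fixed $g$ having no hard core.*

*(i) There is $r_0>0$ such that, for each fixed $r\le r_0$ and almost every $z$, conditions (C1)–(C3) hold for all large $n$.*

*(ii) Let $U_j$ be the function (4) with radius $2^{-j}$. For almost every $z$, a minimizer of $\sum_{j\ge0}2^{-jd}\|U_j(\theta)\|$ over $\Theta$ is $\sqrt n$-consistent. This estimator does not require knowledge of $r_0$.*

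**Remark 1.** For fixed $r$, Theorem 2 also corrects preferential sampling. For bounded $f$, the statistic $n^{-1}\sum_{x\in\mathbf X_W}f(z(x))e^{-\hat\theta^\top z(x)}$ equals $\lambda n^{-1}\int_Wf(z(u))\,\mathrm du+O_P(n^{-1/2})$. This follows from Lemma 1 in the Appendix and the Lipschitz dependence on $\theta$. Taking $f=1$ estimates $\lambda$, and a ratio then estimates the spatial average of $f(z)$.

### 3.3. Comparison with a complete map

Let $\hat\theta_{\rm map}$ maximize the Poisson likelihood of (3) over $\lambda>0$ and $\theta\in\Theta$, with $z$ known on all of $W$. Put
$$I=\frac1n\int_D(z-m)(z-m)^\top\rho .$$

**Theorem 3.** *Assume (3), (C1) and (C2), and that the smallest eigenvalue of $I$ is bounded away from zero. Suppose that*
$$r\to\infty,\qquad \frac{|D|}n\to1,\qquad \sup_{\|t\|\le r}\frac1n\int_D\|z(u+t)-z(u)\|\,\mathrm du\to0. \tag{6}$$
*Then $\sqrt n(\hat\theta-\hat\theta_{\rm map})\to0$ in probability.*

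No rate is required in (6). For example, let $W=[0,n^{1/d}]^d$ and $z(u)=z_1(u/n^{1/d})$, which is a rescaled infill setting. By continuity of translation in $L^1$, (6) holds for every bounded Borel $z_1$ and every $r\to\infty$ with $r=o(n^{1/d})$.

### 3.4. Unknown link

Let $z$ take values in $[0,1]^p$. Fix $\beta>p/2$ and $H\in(0,1]$, and let $D_1$ be the set $D$ for $r=1$. Let $\mathcal M$ be the class of triples $(\varphi,z,\mathbf X)$ satisfying (1), (C2) and the following conditions.

**(N1)** The $\beta$-Hölder norm of $\varphi$ is at most $K$, $\varphi\ge1/K$, and $g(t)\ge1/K$ for $\|t\|\le1/K$.

**(N2)** For every closed axis-parallel cube $Q\subset[0,1]^p$ with $|Q|\ge n^{-1/2}$,
$$|D_1\cap z^{-1}(Q)|\ge n|Q|/K,\qquad |W\cap z^{-1}(Q)|\le Kn|Q|.$$

**(N3)** For the same cubes and all $\|t\|\le1$,
$$\int_{W\cap(W-t)}\mathbf 1\{z(u)\in Q\}\,\|z(u+t)-z(u)\|\,\mathrm du\le Kn|Q|\,\|t\|^H .$$

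Condition (N2) says that the covariate values are well spread. Up to the value of $K$, (N3) follows from (N2) when $z$ is $H$-Hölder, and it also permits jumps.

Put
$$\varepsilon=1/\big\lceil n^{1/(2\beta+p+d/H)}\big\rceil,\qquad r=\eta_0\,\varepsilon^{1/H},$$
with $\eta_0$ a sufficiently small constant. Let $\mathcal V$ be the space of tensor-product splines on $[0,1]^p$ of degree $\lceil\beta\rceil$, with simple knots at spacing $\varepsilon$. Define
$$\hat A(v)=\frac1n\sum_{x\in\mathbf X_D}v(z(x)),\qquad \hat B(v,w)=\frac1n\sum_{x\in\mathbf X_D}\sum_{y\in\mathbf X\setminus x}k(y-x)\,v(z(x))\,w(z(y)).$$
Following (2), let $\tilde w\in\mathcal V$ solve the linear system
$$\hat B(v,\tilde w)=\hat A(v)\qquad\text{for all }v\in\mathcal V. \tag{7}$$
Then set
$$\hat w=\frac{|D|}{n\hat A(\tilde w)}\,\tilde w,\qquad \hat\varphi=\frac1{\max(\hat w,1/K)} .$$
If (7) is singular or $\hat A(\tilde w)=0$, take $\hat\varphi=1$. Write $\|\cdot\|_2$ for the norm of $L^2([0,1]^p)$.

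**Theorem 4.** *Let $\delta_n=n^{-\beta/(2\beta+p+d/H)}$.*

*(i) Uniformly over $\mathcal M$, $\|\hat\varphi-\varphi\|_2=O_P(\delta_n)$.*

*(ii) Let $W=[0,s]^d$ with $s\in\mathbb N$, and let $K$ be sufficiently large. There is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\check\varphi}\ \sup_{\mathcal M}\ \mathrm P\big(\|\check\varphi-\varphi\|_2\ge c\,\delta_n\big)\ge\tfrac18,$$
*where the infimum is over all estimators based on the marked pattern. This remains true if $\mathcal M$ is restricted to Poisson processes.*

With a map, the usual rate is $n^{-\beta/(2\beta+p)}$ (see, e.g., Giordano et al., 2023). The extra term arises as follows. Resolving the link at scale $\varepsilon$ requires pairs of events within distance about $\varepsilon^{1/H}$, and there are only about $n\varepsilon^{d/H}$ such pairs.

## 4. Example and discussion

The cost of having no map is explicit in a simple case. In the setting of Corollary 1(i), let $\mathbf X$ be Poisson given $Z$, with $p=1$ and $\theta^\star=0$. Let $Z$ have unit variance and correlation function $\varrho$. Put
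$$\mu=\lambda|\mathcal B(o,r)|,\qquad s_1=\int k\varrho,\qquad s_2=\int(k*k)\varrho .$$
The Campbell formula and the ergodic theorem give
$$-\partial_\theta\bar U(0)\to\lambda^2s_1,\qquad \Sigma\to\lambda^3\{s_2+(1+s_1)/\mu\}.$$
The maximum likelihood estimator with a map has asymptotic variance $1/\lambda$. The ratio of the two asymptotic variances is therefore
$$\frac{s_2+(1+s_1)/\mu}{s_1^2}.$$
If the covariate is nearly constant over a ball containing $\mu$ events on average, this ratio is close to $1+2/\mu$.

The essential assumption throughout is (1): the pair correlation does not depend on the covariate map. The marks must also be values of an underlying field, rather than attributes produced by interaction between the events.

We do not claim that (4) is efficient for fixed $r$. The tuning in Theorem 4 depends on the class $\mathcal M$, its lower bound uses maps with jumps, and the case $\beta\le p/2$ is not treated. Finite-sample performance has not been studied here.

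## Appendix A. Auxiliary lemmas

Throughout this appendix we assume (C2) and $\rho\le K$.

**Lemma 1.** *Let $f$ and $F$ be bounded functions on $W$ and $W^2$, and put $\bar F(u)=\int\{|F(u,v)|+|F(v,u)|\}\,\mathrm dv$. Then*
$$\operatorname{Var}\sum_{x\in\mathbf X_W}f(x)\le C\int f^2,\qquad \operatorname{Var}\sum_{x,y\in\mathbf X_W}^{\ne}F(x,y)\le C\iint F^2+C\int\bar F^2 .$$
*If $F(u,v)=0$ for $\|u-v\|>1$, the last term can be omitted.*

*Proof.* Write $F_s(u,v)=F(u,v)+F(v,u)$. The second variance equals
$$\iint FF_s\rho_2+\iiint F_s(u,v)F_s(u,v')\rho_3+\int F(u,v)F(u',v')\{\rho_4-\rho_2(u,v)\rho_2(u',v')\}.$$
The product densities are bounded, so the first two terms have the required size.

The expression in braces is the sum over those partitions of $\{u,v,u',v'\}$ in which some block meets both pairs. By (C2), its absolute value is at most
$$\sum_{s\in\{u,v\}}\ \sum_{s'\in\{u',v'\}}\chi(s,s'),$$
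where $\chi(s,s')$ is a summable function of the difference between the cell indices of $s$ and $s'$. The last term is thus at most $\iint\bar F(s)\bar F(s')\chi(s,s')$, which is at most $C\int\bar F^2$ by Schur's test.

The first variance equals $\int f^2\rho+\iint f(u)f(v)c_2(u,v)$ and is bounded in the same way. The final assertion follows from the Cauchy–Schwarz inequality. ∎

We say that a signed, possibly vector-valued, random measure has *summable cumulants* if the following holds for each $l\ge2$. The total variation of each of its cumulant measures of order $l$ on $\Delta_{i_1}\times\dots\times\Delta_{i_l}$ is bounded by a summable function of $(i_2-i_1,\dots,i_l-i_1)$ that does not depend on $n$. The next lemma uses the classical cumulant method (cf. Jolivet, 1981).

**Lemma 2.**

*(i) The counting measure of $\mathbf X_W$ has summable cumulants.*

*(ii) Under (3) and (C1), with $r$ fixed, $M=\sum_{x\in\mathbf X_D}e_x\delta_x$ is centred and has summable cumulants.*

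*(iii) If $M_1,M_2$ are coordinates of a centred random measure on $W$ with summable cumulants, then*
$$\operatorname{Var}\iint F\,\mathrm dM_1\,\mathrm dM_2\le C\|F\|_\infty\sum_{i,j}\sup_{\Delta_i\times\Delta_j}|F|.$$

*Proof.* (i) The cumulant measure of order $l$ is a finite sum of images, under diagonal embeddings, of the measures with densities $c_1,\dots,c_l$. Now apply (C2).

(ii) The centring is (2). Each coordinate of $M(A)$ has the form
$$\iint\mathbf 1_A(x)F(x,y)\,\mathbf X(\mathrm dx)\mathbf X(\mathrm dy)+\int\mathbf 1_A(x)f(x)\,\mathbf X(\mathrm dx),$$
with $f$ and $F$ bounded and $F(x,y)=0$ for $\|x-y\|>r$.

By the formula of Leonov and Shiryaev (1959), a joint cumulant of $l$ such integrals is a sum over the partitions of their variables that connect all $l$ integrals. Each partition contributes the integral of the product of the kernels against the product of the cumulant measures of its blocks. By (i), the total variation on $\Delta_{i_1}\times\dots\times\Delta_{i_l}$ is bounded by a finite sum of products of translation-invariant summable envelopes. There is one envelope per block, evaluated at the indices $i_j$ plus bounded offsets.

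Fix $i_1$. By connectedness, the blocks can be ordered so that each involves $i_1$ or an index appearing in an earlier block. Sum over the new indices of each block, starting from the last block. Each step contributes a bounded factor, which proves summability.

(iii) The variance is the integral of $F(u_1,u_2)F(u_3,u_4)$ against the sum of three measures: a fourth cumulant measure, and the products of second cumulant measures for the pairings $13|24$ and $14|23$. Bound the second factor by $\|F\|_\infty$ and sum over the cells of $u_3$ and $u_4$. ∎

We shall also use that, when $r$ is bounded below, at most $Cn$ cells meet $D$. Indeed, each such cell contains the centre of a ball of fixed radius lying in $W$.

## Appendix B. Proof of Theorem 1

We first note that, for any $h\in L^1(P)$,
$$\mathrm E|h(Z(t))-h(Z(o))|=\mathrm E\int_{[0,1]^d}|h(Z(u+t))-h(Z(u))|\,\mathrm du\to0\qquad(t\to o). \tag{8}$$
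This follows from continuity of translation in $L^1$ and dominated convergence.

(i) Use primes for the second model, and suppose that $g$ has no hard core. Equality of the first moment measures gives $\varphi P=\varphi'P'$. Thus $P'=hP$, where $h=\varphi/\varphi'>0$ and $\int h\,\mathrm dP=1$.

Let $P_t$ be the law of $(Z(o),Z(t))$. Equality of the second factorial moment measures gives, for almost every $t$,
$$g(t)\,h(a)h(a')\,P_t(\mathrm da,\mathrm da')=g'(t)\,P'_t(\mathrm da,\mathrm da').$$
Integrating out $a'$ and using $P'=hP$, we obtain
$$g(t)\,\mathrm E\{h(Z(t))\mid Z(o)\}=g'(t)\quad\text{almost surely.}$$
Taking expectations shows that $g=g'$ almost everywhere.

As there is no hard core, there is a sequence $t_j\to o$ with $\mathrm E\{h(Z(t_j))\mid Z(o)\}=1$. By (8),
$$\mathrm E|h(Z(o))-1|\le\mathrm E|h(Z(o))-h(Z(t_j))|\to0.$$
Hence $h=1$ $P$-almost everywhere, which proves (i).

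(ii) Take a uniformly shifted cubic grid whose cubes have diameter less than the hard-core distance. Let $Z$ be constant on each cube, with independent values of law $P$, all independent of $\mathbf Y$. Retain $x\in\mathbf Y$ with probability $\varphi(Z(x))/\lambda$.

Almost surely no cube contains two points of $\mathbf Y$. Put $\bar\varphi=\int\varphi\,\mathrm dP$. Given $\mathbf Y$, the points are therefore retained independently with probability $\bar\varphi/\lambda$, and the retained points have independent marks of law $\varphi P/\bar\varphi$. The same construction with constant link $\bar\varphi$ and marginal law $\varphi P/\bar\varphi$ gives the same distribution. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

### C.1. Proof of Theorem 2(i)

Put $\eta^2=(1+r^{-d})/n$ and write $U=U^0-(\bar z-m)S$, where
$$U^0(\theta)=\frac1n\sum_{x\in\mathbf X_D}\{z(x)-m\}R_x(\theta),\qquad S(\theta)=\frac1n\sum_{x\in\mathbf X_D}R_x(\theta).$$
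The Campbell formula gives $\mathrm EU^0=\bar U$.

Each $\theta$-derivative of $U^0$ or $S$ is a sum over pairs whose kernel is bounded by $Cn^{-1}\mathbf 1_D(u)k(v-u)$. Its mean is bounded and, by Lemma 1, its variance is at most $C\eta^2$, uniformly on $\Theta$. The Sobolev inequality on $\Theta$ then yields
$$\mathrm E\|U^0-\bar U\|_{C^2(\Theta)}^2+\mathrm E\|S-\mathrm ES\|_{C^2(\Theta)}^2\le C\eta^2 .$$

By Lemma 1, the number of events in $D$ is less than half its mean with probability at most $C/n$. The sum $\sum_{\mathbf X_D}\{z(x)-m\}$ is centred and has variance at most $Cn$. Since $\bar z$ is bounded, $\mathrm E\|\bar z-m\|^2\le C/n$. Consequently
$$\mathrm E\|U-\bar U\|_{C^2(\Theta)}\le C\eta. \tag{9}$$

Finally, $\|U(\hat\theta)\|\le\|U(\theta^\star)\|$ and $\bar U(\theta^\star)=0$, so (C3) gives
$$\kappa\|\hat\theta-\theta^\star\|\le\|\bar U(\hat\theta)\|\le2\sup_\Theta\|U-\bar U\|. \tag{10}$$
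Together, (9) and (10) prove (i). ∎

### C.2. Proof of Theorem 2(ii)

*Linearization.* This step only requires $r$ to be bounded below. Let $J=-\partial_\theta\bar U(\theta^\star)$. By (C3), its singular values are at least $\kappa$. By (9) and (10), both $\hat\theta-\theta^\star$ and $\hat J-J$ are $O_P(n^{-1/2})$.

With probability tending to one, $\hat\theta$ is thus interior and $\hat J$ is invertible. The first-order condition for minimizing $\|U\|^2$ then gives $U(\hat\theta)=0$. Moreover,
$$U(\theta^\star)=\frac1n\sum_{x\in\mathbf X_D}e_x-(\bar z-m)\,\frac1n\sum_{x\in\mathbf X_D}\{R_x(\theta^\star)-\lambda\gamma\},$$
and the last product is $O_P(1/n)$ by (2) and Lemma 1. Taylor's formula yields
$$\sqrt n(\hat\theta-\theta^\star)=J^{-1}n^{-1/2}\sum_{x\in\mathbf X_D}e_x+o_P(1). \tag{11}$$

*Normality.* Let $r$ be fixed. By Lemma 2(ii), $n^{-1/2}M(D)$ is centred, its covariance $\Sigma$ is bounded, and its cumulants of order $l\ge3$ are $O(n^{1-l/2})$. If $\Sigma^{-1}$ is bounded, the method of moments gives
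$$\Sigma^{-1/2}n^{-1/2}M(D)\xrightarrow{d}\mathcal N(0,\mathrm{Id}_p).$$

*Covariance estimation.* Let $\tilde\Sigma$ be (5) with $e_x$ in place of $\hat e_x$. Since $M$ is centred, $\Sigma-\mathrm E\tilde\Sigma$ is $n^{-1}$ times the mass that the covariance measure of $M$ gives to $\{\|u-v\|>b\}$. This tends to zero by summability. By Lemma 2(iii), each entry of $\tilde\Sigma$ has variance $O(b^d/n)$. Hence $\tilde\Sigma-\Sigma\to0$ in probability.

Let $N_x\ge1$ be the number of events in $\mathcal B(x,r)$. The bounds in C.1 show that $\hat\theta-\theta^\star$, $\bar z-m$ and $\bar R-\lambda\gamma$ are all $O_P(n^{-1/2})$. Therefore, uniformly in $x$,
$$\|e_x\|\le CN_x,\qquad \|\hat e_x-e_x\|\le O_P(n^{-1/2})N_x .$$
Cell counts have bounded fourth moments, so
$$\mathrm E\sum_{x,x'\in\mathbf X_D}\mathbf 1(\|x-x'\|\le b)N_xN_{x'}\le Cnb^d .$$
It follows that $\hat\Sigma-\tilde\Sigma=O_P(b^d/\sqrt n)=o_P(1)$. Slutsky's lemma and (11) complete the proof. ∎

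### C.3. Proof of Corollary 1

For $\gamma>0$ define
$$\omega=\frac1{n\gamma}\int_D\int\|z(u+t)-z(u)\|\,k(t)g(t)\,\mathrm dt\,\mathrm du .$$
Let $\delta=\theta^\star-\theta$. Replacing $z(u+t)$ by $z(u)$ in $\delta^\top\bar U(\theta)$ causes an error of at most $C\gamma\omega\|\delta\|^2$. Since $\int_D(z-m)\rho=0$, the resulting expression equals
$$\frac{\lambda\gamma}n\int_D(\delta^\top z-\delta^\top m)\big(e^{\delta^\top z}-e^{\delta^\top m}\big)\rho\ \ge\ c\gamma\,\delta^\top I\delta .$$
Writing $\lambda_{\min}$ for the smallest eigenvalue, we conclude that
$$\|\bar U(\theta)\|\ge\gamma\{c\lambda_{\min}(I)-C\omega\}\|\theta-\theta^\star\|,\qquad\theta\in\Theta. \tag{12}$$

(i) Condition (C1) is immediate for large $n$. For fixed $r$ we have $\gamma>0$. By the ergodic theorem, $I$ converges almost surely to a positive definite matrix that does not depend on $r$, and
$$\omega\to\frac1\gamma\int k(t)g(t)\,\mathrm E\|Z(t)-Z(o)\|\,\mathrm dt .$$
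By (8), this limit tends to zero with $r$. Thus (12) gives (C3) for all small $r$.

(ii) By (9),
$$\mathrm E\sum_{j\ge0}2^{-jd}\sup_\Theta\|U_j-\bar U_j\|\le Cn^{-1/2}\sum_{j\ge0}2^{-jd/2}.$$
Every $\bar U_j$ vanishes at $\theta^\star$, and by (i) at least one of them satisfies (C3). The argument for (10) therefore applies to the weighted sum. ∎

## Appendix D. Proof of Theorem 3

By (C1) and (C2), $|\gamma-1|\le Cr^{-d}$. By (6), $\omega\to0$. Hence (12) gives (C3), and (11) holds with
$$J=\frac\lambda n\int_D\int\{z(u)-m\}z(u+t)^\top\rho(u)k(t)g(t)\,\mathrm dt\,\mathrm du=\lambda I+o(1).$$

Put $\tilde z=(z-m)\mathbf 1_D$ and $w=\lambda/\rho$. Let $F(u,v)=k(v-u)\tilde z(u)w(v)$, and let $\xi(\mathrm du)=\mathbf X_W(\mathrm du)-\mathbf 1_W(u)\rho(u)\,\mathrm du$. Up to a nonrandom term, $\sum e_x$ equals
$$\int w\,\{k*(\tilde z\rho)\}\,\mathrm d\xi+\iint F\,\mathrm d\xi\,\mathrm d\xi-k(o)\int\tilde zw\,\mathrm d\xi+\lambda(1-\gamma)\int\tilde z\,\mathrm d\xi .$$
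The second term has variance $O(nr^{-d})$ by Lemma 2. The last two have variance $O(nr^{-2d})$ by Lemma 1.

For $\|t\|\le r$ we have $D-t\subset W$, so the symmetric difference of $D$ and $D-t$ has volume at most $2|W\setminus D|=o(n)$. On $D$, $\tilde z\rho$ is a bounded Lipschitz function of $z$. Thus (6) implies
$$\int\|k*(\tilde z\rho)-\tilde z\rho\|^2=o(n).$$
By Lemma 1, the first term equals $\lambda\int\tilde z\,\mathrm d\xi+o_P(\sqrt n)$. Since $\sum e_x$ is centred, (11) becomes
$$\sqrt n(\hat\theta-\theta^\star)=I^{-1}n^{-1/2}\sum_{x\in\mathbf X_D}\{z(x)-m\}+o_P(1). \tag{13}$$

The profile likelihood equation for $\hat\theta_{\rm map}$ sets the average mark over $\mathbf X_W$ equal to
$$m_W(\theta)=\int_Wze^{\theta^\top z}\Big/\int_We^{\theta^\top z}.$$
This function has bounded second derivatives and a uniformly positive definite Jacobian on $\Theta$. The average mark equals $m_W(\theta^\star)+O_P(n^{-1/2})$. Taylor's formula therefore gives (13) for $\hat\theta_{\rm map}$, with $W$ replacing $D$ in the sum and in the definitions of $m$ and $I$.

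Both sums are centred and $|W\setminus D|=o(n)$. By Lemma 1, the two expansions differ by $o_P(1)$. ∎

## Appendix E. Proof of Theorem 4

### E.1. Upper bound

We use two standard properties of splines (Schumaker, 2007).

- The normalized B-splines $v_j$ form a basis of $\mathcal V$ with $\|\sum_jb_jv_j\|_2^2\asymp\sum_jb_j^2$ and $\sum_jv_j^2\le C\varepsilon^{-p}$.
- A function with bounded $\beta$-Hölder norm is within $C\varepsilon^\beta$ of $\mathcal V$ in the supremum norm.

Let $w^\star=1/\varphi$, and choose $w_0\in\mathcal V$ with $\|w_0-w^\star\|_\infty\le C\varepsilon^\beta$. Write $A=\mathrm E\hat A$ and $B=\mathrm E\hat B$. For large $n$ we have $c\le\gamma\le C$ and $D\supset D_1$. By (2),
$$B(v,w^\star)=\gamma A(v)\qquad\text{for all }v\in\mathcal V. \tag{14}$$

*Step 1: comparison of norms.* For $v\in\mathcal V$, let $v^*(a)$ be the maximum of $|v|$ over the knot cube containing $a$ and its neighbours. Equivalence of norms for polynomials of bounded degree gives
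$$\|v^*\|_2\le C\|v\|_2,\qquad |v(a)-v(a')|\le Cv^*(a)\frac{\|a-a'\|}\varepsilon\quad\text{if }\|a-a'\|\le\varepsilon. \tag{15}$$
With $\|f\|_D^2=n^{-1}\int_Df^2$, we claim that
$$c\|v\|_2\le\|v\circ z\|_D\le C\|v\|_2. \tag{16}$$

Since $\beta>p/2$, we have $n^{-1/(2p)}=o(\varepsilon)$. The upper bound follows by applying (N2) to the knot cubes.

For the lower bound, divide $[0,1]^p$ into equal cubes $Q$ with side between $n^{-1/(2p)}$ and $2n^{-1/(2p)}$. By (N2), $\|v\circ z\|_D^2\ge c\sum_Q|Q|\min_Qv^2$. By (15), $\min_Qv^2\ge v(a)^2/2-o(1)v^*(a)^2$ for every $a\in Q$. Integrating over $a$ proves (16).

*Step 2: coercivity.* Since $\beta>1/2$, we have $|\varphi(a)-\varphi(a')|^2\le C\|a-a'\|$. Combine this with (15), and with the trivial bound when $\|a-a'\|>\varepsilon$. For all $a,a'$ this gives
$$|(v\varphi)(a)-(v\varphi)(a')|^2\le C\{v^*(a)^2+v^*(a')^2\}\frac{\|a-a'\|}\varepsilon .$$
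Put $h=(v\varphi)\circ z$. Applying (N3) on each knot cube, with $t$ and with $-t$, yields
$$\sup_{\|t\|\le r}\|h(\cdot+t)-h\|_D^2\le C\frac{r^H}\varepsilon\|v\|_2^2=C\eta_0^H\|v\|_2^2 .$$
By the Cauchy–Schwarz inequality and (16), for $\eta_0$ small enough,
$$B(v,v)=\frac1n\int k(t)g(t)\int_Dh(u)h(u+t)\,\mathrm du\,\mathrm dt\ \ge\ \gamma\|h\|_D\big(\|h\|_D-C\eta_0^{H/2}\|v\|_2\big)\ \ge\ c\|v\|_2^2. \tag{17}$$

*Step 3: stochastic errors.* Since $nr^d\asymp\varepsilon^{-2\beta-p}$, Lemma 1 gives
$$\sum_{j,l}\operatorname{Var}\hat B(v_j,v_l)\le\frac{C\varepsilon^{-2p}}{nr^d}\le C\varepsilon^{2\beta-p}\to0, \tag{18}$$
$$\sum_j\big\{\operatorname{Var}\hat B(v_j,w_0)+\operatorname{Var}\hat A(v_j)\big\}\le\frac{C\varepsilon^{-p}}{nr^d}\le C\varepsilon^{2\beta}. \tag{19}$$
By (17) and (18), with probability tending to one, $\hat B(v,v)\ge c\|v\|_2^2$ for all $v\in\mathcal V$. On this event (7) has a unique solution. Testing (7) against $v=\tilde w-w_0/\gamma$ gives
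$$\|\tilde w-w_0/\gamma\|_2\le C\sup_{v\in\mathcal V,\ \|v\|_2=1}|\hat A(v)-\hat B(v,w_0)/\gamma|.$$
By (14) and (16), for $\|v\|_2=1$,
$$|A(v)-B(v,w_0)/\gamma|=|B(v,w^\star-w_0)|/\gamma\le C\varepsilon^\beta .$$
With (19), this shows that $\|\tilde w-w_0/\gamma\|_2=O_P(\varepsilon^\beta)$.

*Step 4: normalization.* We have $A(w^\star)=|D|/n\ge1/K$. By (16), (19) and Step 3,
$$\hat A(\tilde w)=\frac{|D|}{n\gamma}+O_P(\varepsilon^\beta).$$
Hence $\|\hat w-w^\star\|_2=O_P(\varepsilon^\beta)$. Since $w^\star\ge1/K$, we have $|\hat\varphi-\varphi|\le K^2|\hat w-w^\star|$. All the bounds are uniform over $\mathcal M$, and $\varepsilon^\beta\asymp\delta_n$. ∎

### E.2. Lower bound

The construction changes the link and the covariate distribution in opposite directions. Isolated events then carry almost no information about the change.

*Step 1: a prior on links and maps.* Divide $[0,1]^p$ into $L=\varepsilon^{-p}=o(\sqrt n)$ cubes $Q_1,\dots,Q_L$ of side $\varepsilon$. Take a smooth $\psi\not\equiv0$ with compact support in $(0,1)^p$, $|\psi|\le1$ and $\int\psi=0$. Let $\psi_j$ be its translated and dilated copy on $Q_j$. For $\sigma\in\{0,1\}^L$ put
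$$h_\sigma=1+\alpha\sum_j\sigma_j\psi_j,\qquad \varphi_\sigma=1/h_\sigma,\qquad \alpha=\eta_1\varepsilon^\beta .$$
For a small constant $\eta_1\le1/2$, all these links satisfy the conditions on $\varphi$ in (N1).

Assign the $n$ cells of $W$ cyclically to the indices $1,\dots,L$, listing the cells of $D_1$ first. Each index receives $(1+o(1))n/L$ cells, both in $D_1$ and in total. Divide each cell into pixels of side $\ell=1/\lceil\varepsilon^{-1/H}\rceil$.

Draw $\sigma$ uniformly. Given $\sigma$, let $z$ be constant on each pixel, with independent values. In a cell assigned to $j$, these values have density $h_\sigma/|Q_j|$ on $Q_j$. Given $(\sigma,z)$, let $\mathbf X$ be Poisson with intensity $\varphi_\sigma\circ z$.

*Step 2: the maps belong to the class.* Consider the grid on $[0,1]^p$ of side $\zeta=1/\lceil2n^{1/(2p)}\rceil$. Fix a grid cube and a pixel position within a cell. Count the cells, in $W$ or in $D_1$, whose pixel at this position has its value in the cube.

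Each such count is a sum of independent indicators. For large $n$ its mean lies between $n\zeta^p/3$ and $2n\zeta^p$, and $n\zeta^p\asymp\sqrt n$. There are only polynomially many counts. By Chernoff's bound, all of them are within a factor $2$ of their means with probability tending to one, uniformly in $\sigma$. We work on this event.

Any cube $Q$ with $|Q|\ge n^{-1/2}$ contains, and is contained in, unions of grid cubes of volume comparable to $|Q|$. This gives (N2) for large $K$.

For (N3), note that
$$\|z(u+t)-z(u)\|\le\sqrt p\,\big\{\varepsilon\,\mathbf 1(u,u+t\text{ in different pixels})+\mathbf 1(u,u+t\text{ in different cells})\big\}.$$
The right side depends only on the position of $u$ in its cell. Since $\varepsilon\le2\ell^H$, its integral over a cell is at most
$$C\{\varepsilon\min(1,\|t\|/\ell)+\|t\|\}\le C\|t\|^H .$$
For each position, at most $Cn|Q|$ cells have $z(u)\in Q$. Thus (N3) holds for large $K$.

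*Step 3: information.* Let $\mathbb P_\sigma$ be the law of the marked pattern after integrating out $z$, without conditioning on the event of Step 2. Under $\mathbb P_\sigma$ the pixels are independent, and changing $\sigma_j$ affects only the pixels assigned to $j$.

Consider such a pixel, and let $\nu$ be its number of events. If $\sigma_j=0$, then $\nu$ is Poisson with mean $\ell^d$. When $\nu\ge1$, the events share a mark $a$ that is uniform on $Q_j$. Writing $h=1+\alpha\psi_j$, the likelihood ratio of $\sigma_j=1$ to $\sigma_j=0$ is
$$\Lambda=\begin{cases}h(a)^{1-\nu}\exp[\ell^d\{1-1/h(a)\}],&\nu\ge1,\\[3pt] |Q_j|^{-1}\displaystyle\int_{Q_j}h\exp\{\ell^d(1-1/h)\},&\nu=0.\end{cases}$$
The average of $h$ over $Q_j$ is $1$. Hence $|\Lambda-1|\le C\alpha\ell^d$ for $\nu\le1$, while $|\Lambda-1|\le C\alpha\nu2^\nu$ for $\nu\ge2$. The chi-squared divergence in one pixel is therefore at most
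$$C\alpha^2\ell^{2d}+C\alpha^2\sum_{\nu\ge2}\frac{\nu^24^\nu\ell^{d\nu}}{\nu!}\le C\alpha^2\ell^{2d}.$$

At most $2n/(L\ell^d)$ pixels are assigned to $j$. The Kullback–Leibler divergence caused by changing $\sigma_j$ from $0$ to $1$ is thus at most
$$Cn\varepsilon^p\alpha^2\ell^d\le C\eta_1^2\,n\,\varepsilon^{2\beta+p+d/H}\le C\eta_1^2 .$$
By Pinsker's inequality, we can choose $\eta_1$ so that the corresponding total variation distance is at most $1/2$.

*Step 4: conclusion.* Given an estimator $\check\varphi$, let $\check\sigma$ minimize $\|\check\varphi-\varphi_{\sigma'}\|_2$ over $\sigma'$. Let $T$ be the Hamming distance between $\check\sigma$ and $\sigma$.

By Step 3, each coordinate of $\sigma$ is estimated wrongly with probability at least $1/4$ under the prior. This is Assouad's argument (Tsybakov, 2009). So $\mathrm ET\ge L/4$, and since $T\le L$, we get $\mathrm P(T\ge L/8)\ge1/8$. On this event,
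$$\|\check\varphi-\varphi_\sigma\|_2\ge\tfrac12\|\varphi_{\check\sigma}-\varphi_\sigma\|_2\ge c\,\alpha\sqrt{T/L}\ge c\,\delta_n .$$
By Step 2, the prior gives mass $1-o(1)$ to $\mathcal M$. The supremum over $\mathcal M$ of the error probability is therefore at least $1/8-o(1)$, uniformly in $\check\varphi$. ∎
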